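# Integrative Factorization of Undirected Multi-Layer Attributed Networks: Ratio 2 − 1/m at Layer Overlap m, Optimal for Signed Layers under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Communities in a multi-layer attributed network can be estimated by fitting all layers and attributes with one common factor of $k$ columns. Alternating algorithms for this least-squares problem reach critical points, and spectral truncation gives at most twice the optimal squared error. We lower the factor 2 without increasing $k$. The controlling quantity is the *overlap* of the layers, which is at most the largest number of layers in which one node has an edge. For undirected layers of overlap at most $m$, where $m\ge2$, we give a randomized polynomial-time algorithm with expected ratio $2-1/m+\varepsilon$. The edge weights, the attributes and $k$ are arbitrary. In particular, the ratio is $3/2+\varepsilon$ for two layers. Under the Small-Set Expansion Hypothesis, the ratio $2-1/m-\varepsilon$ is NP-hard for every integer $m\ge2$, on instances of overlap $m$ with many signed layers. Under the same hypothesis, the threshold lies between $2-3/m$ and $2-1/m$ for simple graphs in which each node is active in at most $m\ge4$ layers.

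**Keywords:** community detection; multi-layer attributed network; matrix factorization; approximation threshold; volume sampling; small-set expansion

## 1. Introduction

The units of a social, biological or technological system are often linked by several kinds of relation and described by measured attributes. Their communities may be faint in each source and clear once the sources are combined. Matrix factorization combines them by fitting one low-dimensional representation of the nodes to all the data. How well this fit can be computed depends on the type of network.

For a single undirected network, an eigendecomposition gives the best fit [1].

For multi-layer networks, common-factor models were developed in [2,3], with consistency results under block models in [3]. Data-dependent guarantees for a similar problem on covariance matrices appear in [4]. These models are tensor approximation problems, which can be NP-hard already at rank one [5].

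For multi-layer attributed networks, Liu, Wang and Liu [6] formulated an integrative factorization and dropped the non-negativity constraints for computational reasons. They proved that their penalized alternating factorization (PAF) converges to a critical point of a penalized objective. This leaves open how close any efficient algorithm can come to the best fit.

The known worst-case answer comes from the higher-order singular value decomposition (HOSVD) [7], whose analysis gives the factor 2. Fahrbach and Ghadiri [8] showed that the HOSVD bound is tight, also for its standard alternating refinement. Relative-error tensor algorithms enlarge the rank or take time exponential in it [9]. For tensor trains, Section 6.1 of [10] asks whether the analogous bound can be improved in polynomial time, and notes that no general improvement is known for the Tucker format either. A modification that makes the tensor-train inequality strict is described in [11]. We know of no earlier constant below 2 for the shared-factor problem with $k$ unrestricted and not enlarged, even for two layers.

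This article obtains such a constant and identifies the parameter for which it is best possible. The *overlap* is the norm of the sum of the projections onto the ranges of the layers. It never exceeds the number of layers. The table lists our results for undirected networks. The last column assumes the Small-Set Expansion Hypothesis (SSEH) [12].

| Class of networks | Ratio achieved | Ratio that is hard |
|---|---|---|
| Signed weights, overlap at most $m$ (integer $m\ge2$) | $2-1/m+\varepsilon$ | $2-1/m-\varepsilon$ |
| Simple graphs, each node active in at most $m\ge4$ layers | $2-1/m+\varepsilon$ | $2-3/m-\varepsilon$ |
| Signed weights, exactly $m\ge2$ layers | $2-1/m+\varepsilon$ | $2-c/\sqrt m$ (large $m$, randomized reductions) |

The algorithm rounds a convex relaxation by sampling from the eigenvectors of all layers at once. Several ingredients have earlier sources. Replacing a projection by the square root of a fractional one is Müller's device in density-matrix theory [13,14], and its convexity is the Wigner–Yanase–Lieb theorem [15,16]. Volume sampling was developed in [17,18] and used to round convex programs in [19]. Decompositions of a state that make the average variance of one observable small were studied in [20,21]. Gandhi and Kortsarz [22] derived a factor-2 hardness from SSEH for choosing vertices that touch few edges. The new steps here are a rounding inequality that serves all layers simultaneously at exact rank, and a reduction that matches it.

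Section 2 states the problem, Section 3 gives the algorithm, and Section 4 contains the theoretical results. Section 5 gives two examples and Section 6 concludes. The proofs are in Appendices A and B.

## 2. Problem Formulation

### 2.1. Integrative Factorization

Let $A^{(1)},\dots,A^{(M)}$ be real symmetric $n\times n$ matrices, let $X$ be an attribute matrix with $n$ rows, and let $\omega_0,\dots,\omega_M\ge0$ be weights. For $1\le k<n$, problem (4) of [6] is

$$
\mathrm{OPT}=\min_{C\in\mathbb R^{n\times k},\,S^{(j)},\,V}\ \sum_{j=1}^M\omega_j\|A^{(j)}-CS^{(j)}C^T\|_F^2+\omega_0\|X-CV^T\|_F^2. \tag{1}
$$

Communities are then read off by clustering the rows of $C$. In statements about running time, all data are rational, and $k$ and $M$ are part of the input.

Put
$$
A_j=\sqrt{\omega_j}\,A^{(j)},\qquad D=\sum_jA_j^2,\qquad Y=\omega_0XX^T,\qquad r=n-k.
$$
Let $P$ be the orthogonal projection onto a $k$-dimensional space containing the columns of $C$, and let $Q=I-P$. The best fits within that space are $PA^{(j)}P$ and $PX$. Since $A_j-PA_jP=QA_j+PA_jQ$ is an orthogonal sum, OPT is the minimum over rank-$r$ projections $Q$ of

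$$
\begin{aligned}
L(Q)&=\operatorname{tr}Q(D+Y)+\sum_j\|PA_jQ\|_F^2\\
&=\operatorname{tr}Q(2D+Y)-\sum_j\|QA_jQ\|_F^2.
\end{aligned}\tag{2}
$$

Enlarging $P$ cannot worsen the fit, so $L(Q')\le L(Q)$ for projections $Q'\preceq Q$. Moreover,
$$
\operatorname{tr}Q(D+Y)\le L(Q)\le2\operatorname{tr}Q(D+Y).
$$
Thus *spectral truncation*, which discards the bottom $r$ eigenvectors of $D+Y$, has ratio 2.

### 2.2. Overlap of the Layers

Let $\Pi_j$ be the projection onto the range of $A_j$. The **overlap** is the operator norm
$$
\mu=\Big\|\sum_j\Pi_j\Big\|.
$$
A node is *active* in a layer if its row in that layer is nonzero. The range of a layer is supported on its active nodes, so

$$
\mu\ \le\ \max_x\#\{j: x\text{ is active in layer }j\}\ \le\ M. \tag{3}
$$

The attributes do not contribute to $\mu$.

### 2.3. Small-Set Expansion

**SSEH** [12,23]. *For every $\eta>0$ there is $\delta\in(0,1)$ such that the following cases are NP-hard to distinguish. The input is a regular graph on a vertex set $\mathcal V$, with random-walk matrix $K$, and $\ell=\delta|\mathcal V|$ is an integer.*

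- *Yes: some set $\mathcal U$ of $\ell$ vertices has $\mathbf 1_{\mathcal U}^TK\mathbf 1_{\mathcal U}\ge(1-\eta)\ell$.*
- *No: every set $\mathcal U$ of $\ell$ vertices has $\mathbf 1_{\mathcal U}^TK\mathbf 1_{\mathcal U}\le\eta\ell$.*

Only our lower bounds use this hypothesis.

## 3. Learning Algorithm

For $Z\succeq0$, define
$$
\mathcal S(Z)=\frac12\sum_j\|[Z^{1/2},A_j]\|_F^2,
$$
where $[\cdot,\cdot]$ is the commutator. We relax (2) to

$$
R(Z)=\operatorname{tr}Z(D+Y)+\frac23\mathcal S(Z)+\frac13\mathcal S(I-Z) \tag{4}
$$

on the set $\mathcal Z=\{0\preceq Z\preceq I,\ \operatorname{tr}Z=r\}$. Let $R^*$ be its minimum.

Positive weights $\theta_1,\dots,\theta_n$ define a random $r$-subset $T$ of $\{1,\dots,n\}$ by

$$
\Pr(T)=\frac{\prod_{a\in T}\theta_a}{e_r(\theta)}, \tag{5}
$$

where $e_r$ is the elementary symmetric polynomial of degree $r$.

**Algorithm 1.** Relaxation and volume sampling.

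**Input:** the data of (1) and a number $m\ge\max(2,\mu)$. Put $t=1/m$.

1. Minimize $R$ on $\mathcal Z$. Move the minimizer slightly toward $(r/n)I$, obtaining $Z$ with $0\prec Z\prec I$.
2. Diagonalize $Z=O\operatorname{diag}(z)O^T$. Find weights for which (5) has $\Pr(a\in T)=z_a$ for all $a$. Set $\Theta=O\operatorname{diag}(\theta)O^T$.
3. For every layer, take an orthonormal eigenbasis of its range. Let $W$ have as columns all these vectors, multiplied by $\sqrt t$, together with the columns of $(I-t\sum_j\Pi_j)^{1/2}$. Then $WW^T=I$.
4. Put $\Psi=\Theta^{1/2}W$. Draw a set $J$ of $r$ columns with probability proportional to $\det(\Psi_J^T\Psi_J)$. Let $Q$ be the projection onto their span.

**Output:** a matrix $C$ whose columns are an orthonormal basis of $\ker Q$, with $S^{(j)}=C^TA^{(j)}C$ and $V=X^TC$.

By (2), a layer can charge a discarded direction twice, but it charges its own eigenvectors only once. Steps 3 and 4 are designed to give every layer a share $1/m$ of this saving while keeping $\mathbb EQ=Z$.

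## 4. Theoretical Analysis

### 4.1. The Approximation Guarantee

**Proposition 1.** *The function $R$ is convex on $\mathcal Z$ and equals $L$ on projections. Hence $R^*\le\mathrm{OPT}$.*

**Proof.** See Appendix A.1. □

**Proposition 2.** *Let $z\in(0,1)^n$ have sum $r$. There are positive weights for which (5) has inclusion probabilities $z$. For these weights, $p_{ab}=\Pr(a,b\in T)$ satisfies $p_{ab}\le z_az_b$ when $a\ne b$, and*
$$
\operatorname{Var}\Big(\sum_{a\in T}f_a\Big)\le\sum_az_af_a^2\qquad\text{for all }f\in\mathbb R^n.
$$

**Proof.** See Appendix A.2. □

The next proposition is the main step.

**Proposition 3.** *Let $m\ge\max(2,\mu)$ and $t=1/m$. Apply Steps 2–4 to any $Z\in\mathcal Z$ with $0\prec Z\prec I$. Then $\mathbb EQ=Z$, and*

$$
\mathbb E\sum_j\|PA_jQ\|_F^2\le(1-t)\operatorname{tr}ZD+t\big(2\mathcal S(Z)+\mathcal S(I-Z)\big). \tag{6}
$$

**Proof.** See Appendix A.3. □

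**Theorem 1.** *Suppose that the layers are real symmetric and $m\ge\max(2,\mu)$. Then*
$$
R^*\le\mathrm{OPT}\le\Big(2-\frac1m\Big)R^*.
$$
*For every $\varepsilon\in(0,1)$, a randomized algorithm finds a factorization with $k$ columns and expected loss at most $(2-1/m+\varepsilon)\mathrm{OPT}$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** See Appendix A.4. □

The constant is $3/2$ for two undirected layers and $5/3$ for three, with any attributes and weights. The lower bound $R^*$ can also be used to assess a factorization found by PAF. Directed layers are covered if complex factors are accepted.

**Corollary 1.** *Allow directed layers, and count each of them twice. Suppose that every node has incident edges in at most $m$ layers, where $m\ge2$. Then the algorithmic conclusion of Theorem 1 holds for the complex version of (1), with conjugate transposes. In particular, the same bound holds for its complex output relative to the real optimum.*

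**Proof.** See Appendix A.5. □

### 4.2. Optimality of the Ratio

We first translate small-set expansion into a statement about partitions.

**Proposition 4.** *Assume SSEH, and fix an integer $m\ge2$ and $\eta\in(0,1/4)$. Consider inputs consisting of an integer $r<n$ and $m$ partitions of $n$ nodes into blocks of size $s$. Here $s$ is a power of two, $mn/s\le\eta r$, and blocks from different partitions share at most one node. It is NP-hard to distinguish the following cases.*

- *Yes: there are sets $T,T_1,\dots,T_m$ of size $r$ such that $T_i$ is a union of blocks of partition $i$ and $|T\cap T_i|\ge(1-\eta)r$.*
- *No: whenever $i\ne j$, and $f,g\in[0,1]^n$ have sums at most $r$ and are constant on the blocks of partitions $i$ and $j$ respectively, we have $f^Tg\le10\eta r$.*

**Proof.** See Appendix B.1. □

On each block $B$, place a normalized Sylvester–Hadamard matrix $H_B$, extended by zero outside $B$. On $B$ it is symmetric and orthogonal, with entries $\pm s^{-1/2}$. Let $B_i(x)$ be the block of partition $i$ containing $x$, and set
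$$
h_{i,x}=H_{B_i(x)}e_x.
$$
For each $i$, these vectors form an orthonormal basis of $\mathbb R^n$.

**Proposition 5.** *In the No case of Proposition 4, let $Q$ be a projection of rank at most $r$. Let $c_{i,x}\in[0,1]$ satisfy $\sum_xc_{i,x}\le r$ for each $i$. Then*
$$
\sum_{i,x}c_{i,x}\|Qh_{i,x}\|^2\le(1+\zeta)r,\qquad\zeta=m\sqrt{10\eta}.
$$

**Proof.** See Appendix B.2. □

**Theorem 2.** *Assume SSEH. For every integer $m\ge2$ and every $\varepsilon>0$, it is NP-hard to approximate (1) within $2-1/m-\varepsilon$ on networks of overlap $m$. This holds with equal weights, no attributes, and an unrestricted number of symmetric rank-one layers with entries in $\{0,\pm1\}$.*

**Proof.** See Appendix B.3. □

Thus, if SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the infimum of the ratios achievable in randomized polynomial time at overlap at most $m$ is exactly $2-1/m$. For two narrower classes we obtain the following bounds.

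**Theorem 3.** *Assume SSEH, and take equal weights and no attributes.*

*(a) For every integer $m\ge4$ and every $\varepsilon>0$, the ratio $2-3/m-\varepsilon$ is NP-hard when all layers are simple undirected graphs and each node is active in at most $m$ layers.*

*(b) There is an absolute constant $c$ such that, for every integer $m>c^2$, the ratio $2-c/\sqrt m$ is NP-hard under randomized reductions for exactly $m$ symmetric layers with rational entries.*

**Proof.** See Appendices B.4 and B.5. □

## 5. Two Examples

**I. Spectral truncation has ratio 2 with two layers.** This example is in the spirit of [8]. Take $n=3$, $k=2$, no attributes, and
$$
A_1=e_1e_2^T+e_2e_1^T+(1+\varepsilon)e_3e_3^T,\qquad A_2=e_2e_2^T.
$$
Then $D=\operatorname{diag}(1,2,(1+\varepsilon)^2)$. Spectral truncation discards $e_1$ and has loss 2, whereas discarding $e_3$ costs $(1+\varepsilon)^2$. A sharper analysis of spectral truncation therefore cannot give Theorem 1.

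**II. The gap of the relaxation is attained with exactly $m$ layers.** Take $m$ pairwise anticommuting symmetric orthogonal matrices, no attributes, and $k=n-1$. Since $(\sum_jb_jA_j)^2=\|b\|^2I$, every unit vector $u$ satisfies $\sum_j(u^TA_ju)^2\le1$. By (2), $\mathrm{OPT}\ge2m-1$, whereas $R(I/n)=m$.

## 6. Conclusions

For undirected layers of overlap at most $m$, where $m\ge2$, integrative factorization can be approximated within $2-1/m+\varepsilon$ at the prescribed rank. Under SSEH, this is optimal for signed layers at every integer $m\ge2$. For simple graphs with at most $m$ active layers per node, the improvement over 2 has the optimal order $1/m$ under the same hypothesis.

We have not determined the threshold for exactly $m$ layers, where our bounds on its distance from 2 have orders $1/m$ and $1/\sqrt m$. A ratio below 2 for directed layers with real factors also remains open. All our guarantees concern the fitting error. Turning them into guarantees on community labels requires a model for the data.

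## Appendix A. Proofs for the Algorithm

### A.1. Proof of Proposition 1

The Wigner–Yanase–Lieb theorem [15,16] states that $Z\mapsto\operatorname{tr}(Z^{1/2}AZ^{1/2}A)$ is concave on positive semidefinite matrices for every Hermitian $A$. Since
$$
\mathcal S(Z)=\operatorname{tr}ZD-\sum_j\operatorname{tr}(Z^{1/2}A_jZ^{1/2}A_j),
$$
both $\mathcal S$ and $R$ are convex. For a projection $Q$, we have $\mathcal S(Q)=\mathcal S(I-Q)=\sum_j\|PA_jQ\|_F^2$. Hence $R(Q)=L(Q)$. □

### A.2. Proof of Proposition 2

These are standard properties of conditional Poisson sampling [24], and we include the arguments. The convex function
$$
\varphi(y)=\log e_r(e^{y_1},\dots,e^{y_n})-z^Ty
$$
is unchanged when a constant is added to all coordinates. It is coercive modulo constants, because $z$ lies in the relative interior of the convex hull of the indicators of $r$-sets. Its gradient is the vector of inclusion probabilities minus $z$. A minimizer therefore gives the weights $\theta_a=e^{y_a}$.

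Let $e'_i$ be the elementary symmetric polynomials in the weights other than $\theta_a,\theta_b$. Distinguishing which of $a,b$ belong to $T$ gives

$$
z_a-p_{ab}=\frac{\theta_ae'_{r-1}}{e_r(\theta)},\qquad
z_az_b-p_{ab}=\frac{\theta_a\theta_b\big((e'_{r-1})^2-e'_{r-2}e'_r\big)}{e_r(\theta)^2}. \tag{A1}
$$

The last expression is nonnegative by Newton's inequalities.

The function $e_r^{1/r}$ is concave on the positive orthant [25], so $u\mapsto\log\mathbb E\prod_{a\in T}(1+uf_a)$ is concave near zero. Its second derivative at zero is $\operatorname{Var}(\sum_{a\in T}f_a)-\sum_az_af_a^2$. □

### A.3. Proof of Proposition 3

**Step 1: Exterior powers.** We work in $\bigwedge^r\mathbb R^n$. A matrix $B$ induces the operators
$$
(\wedge^rB)(u_1\wedge\dots\wedge u_r)=Bu_1\wedge\dots\wedge Bu_r,
$$
$$
\widehat B(u_1\wedge\dots\wedge u_r)=\sum_iu_1\wedge\dots\wedge Bu_i\wedge\dots\wedge u_r.
$$
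They satisfy $\wedge^r(e^B)=e^{\widehat B}$.

An orthonormal basis of $\mathbb R^n$ induces an orthonormal basis indexed by $r$-sets. In it, $\widehat B$ has diagonal entries $\sum_{a\in T}B_{aa}$. Its entry between $U\cup\{a\}$ and $U\cup\{b\}$ is $\pm B_{ab}$, where $|U|=r-1$ and $a,b\notin U$ are distinct. All other entries vanish.

Let $\phi$ be the wedge of an orthonormal basis of the range of $Q$. For symmetric $B$ and real $\alpha$, this description gives

$$
\langle\phi,\widehat B\phi\rangle=\operatorname{tr}QB,\qquad
\|(\widehat B-\alpha I)\phi\|^2=(\operatorname{tr}QB-\alpha)^2+\|PBQ\|_F^2. \tag{A2}
$$

**Step 2: The mean of $Q$.** Let $w_J$ be the wedge of the columns of $W$ indexed by $J$. By the Cauchy–Binet formula, every diagonal matrix $\Delta$ satisfies

$$
\sum_J\Big(\prod_{i\in J}\Delta_{ii}\Big)w_Jw_J^T=\wedge^r(W\Delta W^T). \tag{A3}
$$

In particular, $\sum_Jw_Jw_J^T=I$.

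From now on, use the eigenbasis of $Z$. The matrix $\Omega=\wedge^r\Theta/e_r(\theta)$ is diagonal, with entries given by (5). The sampling rule gives
$$
\Omega^{1/2}w_J=\sqrt{\Pr(J)}\,\phi_J,
$$
where $\phi_J$ is the unit wedge representing the sampled space. The left side is zero if $\Pr(J)=0$. By (A2), for every symmetric $B$,
$$
\mathbb E\operatorname{tr}QB=\sum_Jw_J^T\Omega^{1/2}\widehat B\Omega^{1/2}w_J=\operatorname{tr}\Omega\widehat B=\operatorname{tr}ZB.
$$
Thus $\mathbb EQ=Z$.

**Step 3: One layer.** Fix $A=A_j$. If column $i$ of $W$ comes from this layer, let $\lambda_i$ be its eigenvalue. Otherwise put $\lambda_i=0$. Write $\Lambda=\operatorname{diag}(\lambda_i)$ and $\lambda_J=\sum_{i\in J}\lambda_i$. For small $u$,
$$
We^{u\Lambda}W^T=I+t(e^{uA}-I)=\exp\Big(utA+\tfrac12u^2t(1-t)A^2+O(u^3)\Big).
$$
Insert $\Delta=e^{u\Lambda}$ in (A3) and differentiate once and twice at zero. This gives
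$$
\sum_J\lambda_Jw_Jw_J^T=t\widehat A,\qquad
\sum_J\lambda_J^2w_Jw_J^T=t^2(\widehat A)^2+t(1-t)\widehat{A^2}.
$$
Center these identities by setting $G=\widehat A-(\operatorname{tr}ZA)I$ and $\alpha_J=\lambda_J-t\operatorname{tr}ZA$. They become
$$
\sum_J\alpha_Jw_Jw_J^T=tG,\qquad
\sum_J\alpha_J^2w_Jw_J^T=t^2G^2+t(1-t)\widehat{A^2}.
$$
The shift in (A2) may depend on $J$. Therefore

$$
\begin{aligned}
\mathbb E\|PAQ\|_F^2
&\le\sum_J\|(G-\alpha_JI)\Omega^{1/2}w_J\|^2\\
&=(1+t^2)\operatorname{tr}\Omega G^2-2t\operatorname{tr}(\Omega^{1/2}G\Omega^{1/2}G)+t(1-t)\operatorname{tr}ZA^2\\
&=(1-t)^2\operatorname{tr}\Omega G^2+t\|[\Omega^{1/2},G]\|_F^2+t(1-t)\operatorname{tr}ZA^2.
\end{aligned}\tag{A4}
$$

**Step 4: Evaluation.** Sums over $a\ne b$ run over ordered pairs. The entries of $\widehat A$ and Proposition 2 give
$$
\begin{aligned}
\operatorname{tr}\Omega G^2
&=\operatorname{Var}\Big(\sum_{a\in T}A_{aa}\Big)+\sum_{a\ne b}(z_a-p_{ab})A_{ab}^2\\
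&\le\operatorname{tr}ZA^2-\sum_{a\ne b}p_{ab}A_{ab}^2.
\end{aligned}
$$
The coefficient of $A_{ab}^2$ in $\|[\Omega^{1/2},G]\|_F^2$ is $(\sqrt{\theta_a}-\sqrt{\theta_b})^2e'_{r-1}/e_r(\theta)$. By (A1), it equals $(\sqrt{z_a-p_{ab}}-\sqrt{z_b-p_{ab}})^2$.

Since $t\le1/2$, we have $(1-t)^2\ge t/2$. Hence (A4) implies

$$
\mathbb E\|PAQ\|_F^2\le(1-t)\operatorname{tr}ZA^2
+t\sum_{a\ne b}A_{ab}^2\Big[\big(\sqrt{z_a-p_{ab}}-\sqrt{z_b-p_{ab}}\big)^2-\frac{p_{ab}}2\Big]. \tag{A5}
$$

**Step 5: A scalar inequality.** For $x,y\in[0,1]$ and $0\le p\le xy$, we claim that

$$
(\sqrt{x-p}-\sqrt{y-p})^2-\frac p2\le(\sqrt x-\sqrt y)^2+\frac12(\sqrt{1-x}-\sqrt{1-y})^2. \tag{A6}
$$

The left side is convex in $p$, because the geometric mean is concave. It therefore suffices to check the endpoints. The case $p=0$ is immediate. For $p=xy$, put $v=\sqrt{xy}$ and $w=\sqrt{(1-x)(1-y)}$, so that $x+y=1+v^2-w^2$. The right side minus the left side is then
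$$
\tfrac12(1-w)^2-2v(1-w)+2v^2=\tfrac12(1-w-2v)^2\ge0.
$$

By Proposition 2, (A6) applies to every bracket in (A5). The sum in (A5) is consequently at most
$$
\|[Z^{1/2},A]\|_F^2+\tfrac12\|[(I-Z)^{1/2},A]\|_F^2.
$$
Summing over the layers proves (6). □

### A.4. Proof of Theorem 1

By (2) and Proposition 3,
$$
\begin{aligned}
\mathbb EL(Q)&\le\operatorname{tr}ZY+(2-t)\operatorname{tr}ZD+3t\Big(\tfrac23\mathcal S(Z)+\tfrac13\mathcal S(I-Z)\Big)\\
&\le(2-t)R(Z),
\end{aligned}
$$
since $3t\le2-t$. Letting $Z$ approach a minimizer gives $\mathrm{OPT}\le(2-t)R^*$. Proposition 1 gives the other inequality.

It remains to account for finite precision. Below, "poly" denotes a polynomial in the input size and $\log(1/\varepsilon)$. We may take $m$ rational by rounding it up slightly.

If $\operatorname{rank}(D+Y)\le k$, any $k$-dimensional space containing its range has zero loss. Otherwise OPT is at least a nonzero eigenvalue of the rational matrix $D+Y$, and hence at least $2^{-\mathrm{poly}}$. Additive accuracy $2^{-\mathrm{poly}}$ therefore suffices.

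The inequality $\|Z^{1/2}-Z'^{1/2}\|\le\|Z-Z'\|^{1/2}$ shows that $R$ is Hölder continuous with constant $O(\operatorname{tr}(D+Y))$. In Step 1 we may thus restrict to $\gamma I\preceq Z\preceq(1-\gamma)I$, with $\gamma=2^{-\mathrm{poly}}$. There $R$ is smooth, and the ellipsoid method [26] minimizes it to the required accuracy.

In Step 2, (A1) gives
$$
\frac{\theta_a}{\theta_b}=\frac{z_a-p_{ab}}{z_b-p_{ab}}\le\frac1{z_b(1-z_a)}\le\gamma^{-2}.
$$
Hence $\varphi$ has a global minimizer in $[0,2\log(1/\gamma)]^n$. Its value and gradient are computable by the usual recursion for $e_r$, so the ellipsoid method applies again. Proposition 2 bounds its Hessian by $I$, whence $\|\nabla\varphi\|^2\le2(\varphi-\min\varphi)$. The computed weights therefore have inclusion probabilities within $2^{-\mathrm{poly}}$ of $z$. We apply Proposition 3 to those exact probabilities.

An approximate eigendecomposition is close to an exact eigendecomposition of a nearby matrix. For each layer we compute it within the range, so that the bound on the overlap is preserved. Round $\Psi$ to $\beta$ bits and use the polynomial-time volume sampler of [18].

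Each determinant then changes by at most $2^{-\beta+\mathrm{poly}}$, and the normalizing constant is $e_r(\theta)\ge1$. Sets with determinant below $2^{-\beta/4}$ have total probability at most $2^{-\beta/4+\mathrm{poly}}$. For the remaining sets, $Q$ changes by at most $2^{-\beta/2+\mathrm{poly}}$. A polynomial value of $\beta$ is sufficient. □

### A.5. Proof of Corollary 1

Write a directed layer as $A=H+\mathrm iH'$, with $H$ and $H'$ Hermitian. For every Hermitian projection $P$,
$$
\|A-PAP\|_F^2=\|H-PHP\|_F^2+\|H'-PH'P\|_F^2.
$$
Both matrices are supported on the nodes incident to edges of $A$. As in (3), the resulting Hermitian layers have overlap at most $m$. Appendices A.1–A.4 apply with conjugate transposes and with $|A_{ab}|^2$ in place of $A_{ab}^2$. The complex optimum is at most the real one. □

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Proposition 4

**Preparation.** We may assume that $\ell\ge2$ and that the degree $d$ is a power of two, allowing loops and parallel edges. Indeed, start from SSEH with $\eta/2$, duplicate all edges equally, and add loops making up at most an $\eta/2$ fraction of the new degree. The two cases then hold with parameter $\eta$.

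In the No case,

$$
f^TKg\le9\eta\ell\qquad\text{for all }f,g\in[0,1]^{\mathcal V}\text{ with sums at most }\ell. \tag{B1}
$$

By bilinearity, it suffices to check indicators of sets of size at most $\ell$. Split each set into three parts of size at most $\lfloor\ell/2\rfloor$. Each of the nine pairs of parts lies in a set of size $\ell$, so it contributes at most $\eta\ell$. Since $K$ is doubly stochastic, applying (B1) to $Kg$ gives the same bound for $K^2$.

**Construction.** A *star* $\tau$ is a center vertex together with an ordered list of $m$ incident edges, with repetitions allowed. Let $\tau_i$ be the other endpoint of its $i$th edge. For a uniform star, each $\tau_i$ is uniform. For $i\ne j$, the pair $(\tau_i,\tau_j)$ has law $K^2/|\mathcal V|$.

Let $q$ be the least power of two exceeding both $m/(\eta\delta)$ and the number of stars. Choose distinct $\beta_1,\dots,\beta_m\in\mathbb F_q$ and an injection $\iota$ from stars to $\mathbb F_q$. For $y\in\mathbb F_q^2$, put
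$$
b(\tau,y)=(y_1,\ y_2,\ y_1y_2+\iota(\tau))\in\mathbb F_q^3.
$$
This map is injective.

The nodes are the triples $(\tau,y,a)$ with $a\in\mathbb F_q^3$. Partition $i$ groups them by the label
$$
\big(\tau_i,\ a+\beta_ib(\tau,y)\big)\in\mathcal V\times\mathbb F_q^3.
$$
Every block has size $s=d^mq^2$, and $n=|\mathcal V|q^3s$ is polynomial. Set $r=\delta n$. The choice of $q$ gives $mn/s\le\eta r$.

Labels in two different partitions determine $a$ and $b(\tau,y)$, and hence the node. Thus two such blocks share at most one node.

**Yes case.** Let $T$ consist of the nodes whose star has its center in $\mathcal U$. Let $T_i$ consist of those with $\tau_i\in\mathcal U$. These sets have size $r$, and
$$
|T\cap T_i|=\frac r\ell\,\mathbf 1_{\mathcal U}^TK\mathbf 1_{\mathcal U}\ge(1-\eta)r.
$$

**No case.** Regard $f$ and $g$ as functions of the labels. Let $\bar f(v)$ and $\bar g(v)$ be their averages over $\mathbb F_q^3$. Both have sum at most $\ell$.

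For fixed $\tau$ and uniform $y$, every nontrivial additive character of $b(\tau,y)$ has mean of modulus at most $1/q$. Indeed, if its frequency is $\xi\ne0$, averaging over $y_2$ gives zero unless $\xi_2+\xi_3y_1=0$. When $\xi_3\ne0$, this selects one value of $y_1$. When $\xi_3=0$, the full mean is zero.

The second components of the two labels differ by $(\beta_j-\beta_i)b(\tau,y)$, and each is uniform. For a uniform node $x$, Fourier expansion and Cauchy–Schwarz therefore give
$$
\mathbb E[f(x)g(x)\mid\tau]\le\bar f(\tau_i)\bar g(\tau_j)+\frac{\bar f(\tau_i)+\bar g(\tau_j)}{2q},
$$
where we used $f^2\le f$ and $g^2\le g$. Averaging over $\tau$ and using (B1) for $K^2$ yields $f^Tg/n\le9\eta\delta+\delta/q\le10\eta\delta$. □

### B.2. Proof of Proposition 5

Let $F$ have columns $\sqrt{c_{i,x}}\,h_{i,x}$. Write $F^TF=\operatorname{diag}(c)+E$. The matrix $E$ has nonzero entries only between different partitions.

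For $i\ne j$, the intersection property gives
$$
\langle h_{i,x},h_{j,y}\rangle^2=|B_i(x)\cap B_j(y)|/s^2.
$$
Let $\bar c_i(z)$ be the average of $c_{i,x}$ over $x\in B_i(z)$. The No condition gives
$$
\|E\|_F^2=\sum_{i\ne j}\sum_z\bar c_i(z)\bar c_j(z)\le10m^2\eta r.
$$
The quantity to be bounded is $\operatorname{tr}QFF^T$. It is at most the sum of the $r$ largest eigenvalues of $F^TF$, which is at most $r+\sqrt r\,\|E\|_F\le(1+\zeta)r$. □

### B.3. Proof of Theorem 2

Use the $mn$ layers $A_{i,x}=h_{i,x}h_{i,x}^T$, with $k=n-r$. Multiplying all of them by $s$ gives entries in $\{0,\pm1\}$ and changes neither the overlap nor any ratio. Each layer is its own range projection, so $D=mI$ and $\mu=m$. By (2),
$$
L(Q)=2mr-\sum_{i,x}\|Qh_{i,x}\|^4.
$$

In the Yes case, let $Q_T$ be the coordinate projection onto $T$, and put $\pi_B=|T\cap B|/s$. The contribution of partition $i$ to the sum is

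$$
\sum_{B\text{ in partition }i}s\pi_B^2\ \ge\sum_{\substack{B\text{ in partition }i\\B\subseteq T_i}}s(2\pi_B-1)=2|T\cap T_i|-r\ge(1-2\eta)r. \tag{B2}
$$

Thus $\mathrm{OPT}\le m(1+2\eta)r$.

In the No case, apply Proposition 5 with $c_{i,x}=\|Qh_{i,x}\|^2$. These numbers sum to $r$ for each $i$, so
$$
\mathrm{OPT}\ge(2m-1-\zeta)r.
$$
The ratio of the two bounds tends to $2-1/m$ as $\eta\to0$. □

### B.4. Proof of Theorem 3(a)

First use one layer $H_B$ for each block, and call the resulting loss $L_H$. Since $\sum_BH_B^2=mI$,
$$
L_H(Q)=2m\operatorname{rank}Q-\sum_B\|QH_BQ\|_F^2.
$$
In the Yes case, $\|Q_TH_BQ_T\|_F^2=s\pi_B^2$. Hence (B2) gives $L_H(Q_T)\le m(1+2\eta)r$.

In the No case, let $Q$ have rank at most $r$. Split its principal submatrix on $B$ as $Q_B=E_B+O_B$, where $E_B$ is the diagonal part. Then
$$
\begin{aligned}
\|QH_BQ\|_F^2
&=2\operatorname{tr}(Q_BH_BE_BH_B)-\operatorname{tr}(E_BH_BE_BH_B)+\operatorname{tr}(O_BH_BO_BH_B)\\
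&\le2\sum_{x\in B}Q_{xx}\|QH_Be_x\|^2+\|O_B\|_F^2.
\end{aligned}
$$
Two distinct nodes share at most one block, so $\sum_B\|O_B\|_F^2\le r$. Proposition 5 with $c_{i,x}=Q_{xx}$ now gives

$$
L_H(Q)\ge2m\operatorname{rank}Q-(3+2\zeta)r. \tag{B3}
$$

To obtain simple graphs, join distinct nodes $x,y\in B$ in layer $B$ exactly when $(H_B)_{xy}<0$. Each node is active in at most $m$ layers. Multiplied by $-2/\sqrt s$, the adjacency matrix of this layer is
$$
H_B-s^{-1/2}\mathbf 1_B\mathbf 1_B^T+2s^{-1/2}\Delta_B,
$$
where $\Delta_B$ is a diagonal $0/1$ matrix supported on $B$. Let $L$ be the loss for these scaled layers. Let $\nu=mn/s\le\eta r$ be the number of blocks, and set $k=n-r+\nu$.

If $Q$ annihilates every $\mathbf 1_B$, the rank-one terms are fitted exactly. The square root of the loss is a seminorm of the tuple of layers. Hence, for such $Q$,

$$
\big|\sqrt{L(Q)}-\sqrt{L_H(Q)}\big|\le2\sqrt\nu. \tag{B4}
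$$

In the Yes case, the range of $Q_T$ contains a subspace of dimension $r-\nu$ orthogonal to every $\mathbf 1_B$. Monotonicity and (B4) give
$$
\sqrt{\mathrm{OPT}/r}\le\sqrt{m(1+2\eta)}+2\sqrt\eta.
$$
In the No case, every space of dimension $r-\nu$ contains such a subspace of dimension at least $r-2\nu$. For small $\eta$, monotonicity, (B3) and (B4) give
$$
\sqrt{\mathrm{OPT}/r}\ge\sqrt{2m(1-2\eta)-3-2\zeta}-2\sqrt\eta.
$$
The ratio of the squared bounds tends to $2-3/m$ as $\eta\to0$. □

### B.5. Proof of Theorem 3(b)

Take an SSEH instance with $\eta=1/m$. Put $b=|\mathcal V|$, $n=b^2$, $r=\ell b$, and
$$
\Sigma=K\otimes(\mathbf 1_b\mathbf 1_b^T/b).
$$
We may assume that $n$ is large in terms of $m$. Let $A_1,\dots,A_m$ be independent symmetric matrices with independent centered Gaussian entries on and above the diagonal. The variances are $\Sigma_{xy}$ off the diagonal and $2\Sigma_{xx}$ on it.

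**Expected loss.** For a fixed rank-$r$ projection $Q$,
$$
\frac1m\mathbb EL(Q)=2\sum_x(1+\Sigma_{xx})Q_{xx}-\sum_{x,y}\Sigma_{xy}(Q_{xx}Q_{yy}+Q_{xy}^2).
$$
In the Yes case, the coordinate projection onto the copies of $\mathcal U$ makes this at most $(1+\eta+1/b)r$. In the No case, $Q_{xy}^2\le Q_{xx}Q_{yy}$ and (B1) make it at least $(2-18\eta)r$ for every $Q$.

**Uniform deviation.** Write $\lesssim$ for inequalities up to absolute constants. By (2),
$$
\sup_Q\frac{|L(Q)-\mathbb EL(Q)|}{r}\le2\Big\|\sum_j(A_j^2-\mathbb EA_j^2)\Big\|+\Big\|\sum_j\big(A_j\otimes A_j-\mathbb E(A_j\otimes A_j)\big)\Big\|.
$$
Let $A'_j$ be independent copies. Jensen's inequality and the rotation $(A_j,A'_j)\mapsto(A_j+A'_j,A_j-A'_j)/\sqrt2$ bound the expectation of the right side by a constant times

$$
\mathbb E\Big\|\sum_jA_jA'_j\Big\|+\mathbb E\Big\|\sum_jA_j\otimes A'_j\Big\|. \tag{B5}
$$

We use the following consequence of [27]. A centered Gaussian $n\times n$ matrix $G$ satisfies
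$$
\mathbb E\|G\|\lesssim\sigma+v(\log n)^{3/2},
$$
where $\sigma^2=\max(\|\mathbb EGG^T\|,\|\mathbb EG^TG\|)$ and $v^2$ is the norm of the covariance matrix of its entries.

For one layer, $\sigma^2\le2$ and $v^2\le2/b$. Put $p=\lceil\log n\rceil$ and $\kappa=\max_j\|A'_j\|$. Gaussian concentration then gives $(\mathbb E\kappa^{2p})^{1/(2p)}\lesssim1$.

Conditionally on the $A'_j$, the first matrix in (B5) has $\sigma^2\le2m\kappa^2$ and $v^2\le2m\kappa^2/b$. Its expected norm is therefore $\lesssim\sqrt m$.

For the second matrix we use a moment comparison in the style of [28]. Expand its $2p$th trace moment by Wick's formula in the $A_j$. Each pairing has a nonnegative weight, and these weights sum to $\mathbb E\operatorname{tr}A_1^{2p}$. Each pairing admits $m^p$ choices of layer indices, and each corresponding trace in the $A'_j$ is at most $n\kappa^{2p}$. Hence
$$
\mathbb E\operatorname{tr}\Big(\sum_jA_j\otimes A'_j\Big)^{2p}\le n^2m^p(\mathbb E\kappa^{2p})^2.
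$$
Taking $2p$th roots shows that the second term of (B5) is also $\lesssim\sqrt m$.

By Markov's inequality, there is an absolute constant $c_0$ such that, with probability at least $0.9$,
$$
\mathrm{OPT}\le(m+c_0\sqrt m)r\ \text{ in the Yes case},\qquad
\mathrm{OPT}\ge(2m-c_0\sqrt m)r\ \text{ in the No case}.
$$
Rounding the entries to $O(\log n)$ bits has a negligible effect. The ratio of these bounds is at least $2-3c_0/\sqrt m$. □
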